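\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Sss}{\mathbb{S}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\ep}{\epsilon}
\newcommand{\artanh}{\operatorname{artanh}}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Assumption}

\begin{document}

\title{Convergence to equilibrium in discrete mean field games:\\
monotonicity thresholds and the optimal rate\\ for the entropy penalized model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long time behavior of the discrete time, finite state mean field games of Gomes, Mohr and Souza. These authors proved that a solution on $[-N,N]$ is exponentially close to the stationary solution at time $0$, provided the monotonicity constant $\gamma$ of the game is positive and the Bellman operator is strictly concave. We extend this theorem to $\gamma\leq 0$ and, for their entropy penalized model, we find the optimal rate.

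For that model we show that their monotonicity condition forces the transition cost to have the form $c_{ij}+W_i(\pi)+\ep\ln P_{ij}$. Let $2\ep\theta>0$ bound the numbers $c_{ij}+c_{kl}-c_{il}-c_{kj}$. If $W$ is monotone, the distributions of any two solutions differ at time $0$ by at most $C\tanh(\theta/2)^N$. The constant $C$ depends only on $\theta$, and not on $W$, on the data or on the number of states. No strictness or regularity of $W$ is needed. Exponential convergence persists, with an explicit rate, for all $\gamma>-\ep e^{-\theta}$. Two-state examples show that this threshold, and the rate for each admissible $\gamma\leq0$, cannot be improved. For general continuous costs, under a weakened concavity condition, the distribution converges exponentially when $\gamma>-m(1-\delta)^2$, where $m$ is a modulus of convexity of the cost and $\delta$ is a Dobrushin coefficient. This threshold is also sharp in its class.
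\end{abstract}

\section{Introduction}

This paper is concerned with the speed at which a discrete time, finite state mean field game forgets its initial and terminal data. Mean field games go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. The discrete model considered here is due to Gomes, Mohr and Souza. Their main result, \cite[Theorem 7]{GMS}, is the exponential convergence to the stationary solution for strongly monotone games with a strictly concave Bellman operator.

Such results are now called turnpike theorems. For diffusions with monotone couplings they were proved in \cite{CLLP,CP,Por}. Cirant and Porretta \cite{CiP} allowed a small amount of anti-monotonicity, which depends on a-priori bounds for the solutions. Small interactions are treated in \cite{CCDE}, and local stability without monotonicity in \cite{CDB,Kar}. For finitely many states in continuous time see \cite{GMS2} and Cohen and Zell \cite{CZ}. The latter prove exponential convergence in the discounted problem for monotone $C^{1,1}$ couplings, without strictness. In discrete time, exponential bounds for discounted regularized games are obtained in \cite{ABS} under contraction conditions on the Lipschitz constants of the data. To our knowledge, neither the optimal rate nor the admissible amount of anti-monotonicity was known for the model of \cite{GMS}.

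The model is as follows. There are $d\geq2$ states. We write $\Sss$ for the set of probability vectors in $\Rr^d$ and $\Sss^\circ$ for those with positive entries. When the population has distribution $\pi$, an agent in state $i$ who draws the next state from $q\in\Sss$ pays on average
\[
\ell_i(\pi,q)=\sum_j c_{ij}(\pi,q)q_j.
\]
As in the convergence theorem of \cite{GMS}, this cost does not depend on the choices made in the other states. If $V\in\Rr^d$ is the cost at the next instant, we set
\begin{equation}\label{GK}
\Gg_\pi(V)_i=\min_{q\in\Sss}\,\{\ell_i(\pi,q)+q\cdot V\},\qquad \Kk_V(\pi)=\pi P(\pi,V),
\end{equation}
where the row $P_{i\cdot}(\pi,V)$ is the minimizer, which will always be unique. Adding a constant to $V$ adds the same constant to $\Gg_\pi(V)$, so we often regard $V$ as an element of $\Rr^d/\Rr$. We use the norms
\[
\|u\|=\sum_i|u_i|,\qquad \|V\|_\#=\inf_{\lambda\in\Rr}\max_i|V_i+\lambda|.
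\]
Thus $|u\cdot V|\leq\|u\|\,\|V\|_\#$ whenever $\sum_iu_i=0$. Functions such as $\ln$ and $\exp$ act on vectors entrywise.

\begin{definition}
A solution on $[-N,N]$ is a sequence $(\pi^n,V^n)\in\Sss\times\Rr^d$, $-N\leq n\leq N$, such that
\begin{equation}\label{mfg}
V^n=\Gg_{\pi^n}(V^{n+1}),\qquad \pi^{n+1}=\Kk_{V^{n+1}}(\pi^n),\qquad -N\leq n<N.
\end{equation}
Its data are $\pi^{-N}$ and $V^N$.
\end{definition}

\begin{definition}
A stationary solution is a pair $(\bar\pi,\bar V)$ with $\Kk_{\bar V}(\bar\pi)=\bar\pi$ and $\Gg_{\bar\pi}(\bar V)=\bar V+\bar\lambda$ for some $\bar\lambda\in\Rr$. We identify stationary solutions whose second components differ by a constant.
\end{definition}

A stationary solution gives the solution $(\bar\pi,\bar V-n\bar\lambda)$ of \eqref{mfg}. It is therefore enough to compare two arbitrary solutions.

Our main result, theorem \ref{main}, concerns the entropy penalized model
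\begin{equation}\label{ent}
c_{ij}(\pi,q)=c_{ij}+W_i(\pi)+\ep\ln q_j.
\end{equation}
In \cite{GMS} the term $c_{ij}+W_i(\pi)$ may be any continuous function $c_{ij}(\pi)$. We show in proposition \ref{sep} that the monotonicity assumption of that paper forces the form \eqref{ent}, so nothing is lost. Let $2\ep\theta>0$ bound all the numbers $c_{ij}+c_{kl}-c_{il}-c_{kj}$, and put $\tau=\tanh(\theta/2)$. If $W$ is monotone, that is, $(\pi-\tilde\pi)\cdot(W(\pi)-W(\tilde\pi))\geq0$, we prove that any two solutions satisfy
\begin{equation}\label{intro}
\|\pi^n-\tilde\pi^n\|\leq\theta\sqrt{1+2e^\theta}\;\tau^{N-|n|-2},\qquad |n|\leq N-2.
\end{equation}
A similar bound holds for the value functions. The right-hand side does not involve $d$, $W$ or the data, and $W$ need not be continuous, bounded or a gradient. When $W=0$, the backward equation is the power iteration of the matrix $(e^{-c_{ij}/\ep})$, and for the smallest admissible $\theta$ the number $\tau$ is its Birkhoff contraction coefficient \cite{Bir}. So \eqref{intro} says that Birkhoff's rate survives every monotone interaction.

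More generally, suppose $(\pi-\tilde\pi)\cdot(W(\pi)-W(\tilde\pi))\geq\gamma\|\pi-\tilde\pi\|^2$ with $-\ep e^{-\theta}<\gamma\leq0$. Then the rate $\tau$ is replaced by the root $r\in(0,1)$ of
\[
r+\frac1r=\tau+\frac1\tau+\frac\gamma\ep\Big(\frac1\tau-\tau\Big).
\]
For each $\theta$, $\ep$ and $\gamma$ in this range there is a two-state game which attains this rate. In that game uniform exponential convergence fails at $\gamma=-\ep e^{-\theta}$, and for smaller $\gamma$ there are several stationary solutions. For a fixed game with a stationary solution, theorem \ref{local} replaces $\tau$ by the second singular value of the stationary transition matrix, at the price of a constant which depends on the game.

For general continuous costs, not necessarily separable in $\pi$ and $q$, we prove theorem \ref{general}. It contains \cite[Theorem 7]{GMS} for such costs. Strict concavity is replaced by a weaker inequality, and the condition $\gamma>0$ by the sharp condition $\gamma>-m(1-\delta)^2$ of assumption \ref{a4}. We do not claim that the rate in this theorem is optimal.

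The proof of theorem \ref{general} refines the monotonicity argument of \cite{LL,GMS}. The idea that mixing can compensate for anti-monotonicity comes from \cite{CiP}. To get the optimal rate we argue differently. We view each time step as a matrix scaling problem, and we interpolate linearly between the marginals of the two solutions. We then add a multiple of the symmetric relative entropy to the Lasry--Lions pairing $(\pi^n-\tilde\pi^n)\cdot(V^n-\tilde V^n)$. The resulting quantity $A_n$ satisfies $A_{n+1}\leq r^2A_n$, however far apart the solutions are. The linearization of the scaling problem and the role of its second singular value are well known \cite{CL,Kni}. Proving hyperbolicity by means of an indefinite form which is monotone along orbits is classical in Hamiltonian dynamics \cite{LW}.

The paper is organized as follows. The hypotheses are collected in \S\ref{hyp}. In \S\ref{prop} we derive one step estimates for general costs. The entropy penalized model is studied in \S\ref{entropy}, which ends with the key inequality, proposition \ref{key}. In \S\ref{examples} we give the examples which show that the thresholds and the entropic rates are optimal. The three convergence theorems are proved in \S\ref{conv}.

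\section{Main Assumptions}\label{hyp}

We gather here all the hypotheses and indicate where they are used. Assumptions \ref{a1}--\ref{a4} concern general costs and lead to theorem \ref{general}. Assumptions \ref{a5} and \ref{a6} concern the entropy penalized model, and they are the only ones needed in theorems \ref{main} and \ref{local}.

\begin{hypothesis}\label{a1}
Each $\ell_i$ is continuous on $\Sss\times\Sss$, and the minimum in \eqref{GK} is attained at a single point.
\end{hypothesis}

By compactness, $\Gg$ and $P$ are then continuous. The function $V\mapsto\Gg_\pi(V)_i$ is concave, and $P_{i\cdot}(\pi,V)$, being a continuous supergradient, is its gradient. Since $|\Gg_\pi(V)_i-\min_jV_j|\leq\max|\ell|$, we also have
\begin{equation}\label{range}
\|\Gg_\pi(V)\|_\#\leq\max|\ell|.
\end{equation}
Under assumption \ref{a1} and the bound \eqref{range}, a stationary solution exists, and \eqref{mfg} has a solution for all data \cite[Theorems 3 and 5]{GMS}.

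The next hypothesis is \cite[Assumption 8]{GMS}, except that $\gamma$ may have any sign.

\begin{hypothesis}\label{a2}
There is $\gamma\in\Rr$ such that, for all $\pi,\tilde\pi\in\Sss$ and $V,\tilde V\in\Rr^d$,
\[
\Mm:=\tilde\pi\cdot(\Gg_{\tilde\pi}(V)-\Gg_\pi(V))+\pi\cdot(\Gg_\pi(\tilde V)-\Gg_{\tilde\pi}(\tilde V))\geq\gamma\|\pi-\tilde\pi\|^2.
\]
\end{hypothesis}

For separable costs, $\ell_i(\pi,q)=L_i(q)+W_i(\pi)$, we have $\Mm=(\pi-\tilde\pi)\cdot(W(\pi)-W(\tilde\pi))$.

To measure the concavity of $\Gg$, write $P=P(\pi,V)$ and define
\begin{equation}\label{D}
\begin{split}
D(\pi,V,\tilde V)&=\pi\cdot(\Gg_\pi(V)-\Gg_\pi(\tilde V))-\Kk_V(\pi)\cdot(V-\tilde V)\\
&=\sum_i\pi_i\big[\ell_i(\pi,P_{i\cdot})+P_{i\cdot}\cdot\tilde V-\Gg_\pi(\tilde V)_i\big]\geq0.
\end{split}
\end{equation}
We put $\Dd=D(\pi,V,\tilde V)+D(\tilde\pi,\tilde V,V)$. The next two assumptions refer to a set $\Vv\subset\Rr^d/\Rr$ in which the value functions lie. By \eqref{range}, the ball of radius $\max|\ell|$ serves for all solutions.

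\begin{hypothesis}\label{a3}
There are $a>0$ and $R\geq0$ such that, for all $\pi,\tilde\pi,\hat\pi\in\Sss$ and $V,\tilde V\in\Vv$,
\[
\|\Gg_{\hat\pi}(V)-\Gg_{\hat\pi}(\tilde V)\|_\#\leq\min\big\{\sqrt{\Dd/a},\,R\big\}.
\]
\end{hypothesis}

The strict concavity used in the convergence proof of \cite{GMS} (Assumption 10 there) reads
\begin{equation}\label{SC}
D(\pi,V,\tilde V)\geq\gamma'\|V-\tilde V\|_\#^2,\qquad\gamma'>0.
\end{equation}
As noted in \cite[\S4.4]{GMS}, it is to be understood on bounded sets. Since $\Gg_{\hat\pi}$ is nonexpansive for $\|\cdot\|_\#$, it implies assumption \ref{a3} on any bounded $\Vv$. Unlike \eqref{SC}, assumption \ref{a3} can hold on the whole space, with constants independent of $d$; see \S\ref{comparable}.

\begin{hypothesis}\label{a4}
There are $m\geq0$ and $\delta\in[0,1]$ such that, for all $\pi,q\in\Sss$, $V\in\Vv$ and all $i,k$,
\begin{equation}\label{mdelta}
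\begin{gathered}
\ell_i(\pi,q)+q\cdot V\geq\Gg_\pi(V)_i+\frac m2\|q-P_{i\cdot}(\pi,V)\|^2,\\
\|P_{i\cdot}(\pi,V)-P_{k\cdot}(\pi,V)\|\leq2\delta,
\end{gathered}
\end{equation}
and
\begin{equation}\label{threshold}
\gamma+m(1-\delta)^2>0.
\end{equation}
\end{hypothesis}

The inequalities \eqref{mdelta} always hold with $m=0$ and $\delta=1$. Hence assumption \ref{a4} is automatic in the case $\gamma>0$ treated in \cite{GMS}. One can take $m>0$ if the costs are strongly convex in $q$, uniformly in $\pi$. For separable costs satisfying assumption \ref{a1} and \eqref{SC}, one can take $\delta<1$ on bounded sets, because $P$ has positive entries. Indeed, $P_{ij}(V)=0$ would give $D(e_i,V,V+e_j)=0$, where $e_i$ are the coordinate vectors.

We turn to the entropy penalized model.

\begin{hypothesis}\label{a5}
The cost is \eqref{ent}, where $\ep>0$ and $W:\Sss\to\Rr^d$ is an arbitrary function. The number $\theta>0$ satisfies
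\[
c_{ij}+c_{kl}-c_{il}-c_{kj}\leq2\ep\theta\qquad\mbox{for all }i,j,k,l.
\]
\end{hypothesis}

We write $Q_{ij}=e^{-c_{ij}/\ep}$ and $\tau=\tanh(\theta/2)$, so that $\frac{1-\tau}{1+\tau}=e^{-\theta}$. The minimization in \eqref{GK} is explicit:
\begin{equation}\label{gibbs}
\Gg_\pi(V)=W(\pi)-\ep\ln(Qe^{-V/\ep}),\qquad P_{ij}(\pi,V)=\frac{Q_{ij}e^{-V_j/\ep}}{(Qe^{-V/\ep})_i}.
\end{equation}
For positive probability vectors on any finite set, let
\[
J(p,\tilde p)=(p-\tilde p)\cdot(\ln p-\ln\tilde p)
\]
be the symmetric relative entropy. Pinsker's inequality gives $J(p,\tilde p)\geq\|p-\tilde p\|^2$.

\begin{hypothesis}\label{a6}
There is $\kappa>-e^{-\theta}$ such that, for all $\pi,\tilde\pi\in\Sss^\circ$,
\[
(\pi-\tilde\pi)\cdot(W(\pi)-W(\tilde\pi))\geq\kappa\,\ep\,J(\pi,\tilde\pi).
\]
\end{hypothesis}

Every monotone $W$ satisfies this with $\kappa=0$. By Pinsker's inequality, assumption \ref{a2} with $\gamma>-\ep e^{-\theta}$ implies it with $\kappa=\min\{\gamma,0\}/\ep$. Positive values of $\kappa$ occur for couplings such as $W(\pi)=\kappa\ep\ln\pi$, with arbitrary values on the boundary of $\Sss$.

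\section{Properties of $\Gg$ and $\Kk$}\label{prop}

In \S\ref{integral} we show that assumption \ref{a2} implies an exact formula for the dependence of $\Gg$ and $\Kk$ on $\pi$. This is what allows us, in \S\ref{onestep}, to handle non-separable costs with no Lipschitz condition. In \S\ref{comparable} we verify the assumptions for a class of examples.

\subsection{A consequence of assumption \ref{a2}}\label{integral}

Given $\pi,\tilde\pi,V,\tilde V$, put $\pi_t=\tilde\pi+t(\pi-\tilde\pi)$ and
\[
H(\pi)=\Gg_\pi(V)-\Gg_\pi(\tilde V),\qquad\psi=\pi\cdot H(\pi)-\tilde\pi\cdot H(\tilde\pi).
\]
Expanding the definitions gives the two halves of the Lasry--Lions identity:
\begin{align}
(\pi-\tilde\pi)\cdot(\Gg_\pi(V)-\Gg_{\tilde\pi}(\tilde V))&=\psi+\Mm,\label{LL1}\\
(\Kk_V(\pi)-\Kk_{\tilde V}(\tilde\pi))\cdot(V-\tilde V)&=\psi-\Dd.\label{LL2}
\end{align}

\begin{pro}\label{structure}
Suppose assumptions \ref{a1} and \ref{a2} hold. Then
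\begin{align}
\pi\cdot H(\pi)-\tilde\pi\cdot H(\tilde\pi)&=\int_0^1(\pi-\tilde\pi)\cdot H(\pi_t)\,dt,\label{intH}\\
\Kk_V(\pi)-\Kk_V(\tilde\pi)&=\int_0^1(\pi-\tilde\pi)P(\pi_t,V)\,dt.\label{intK}
\end{align}
\end{pro}

\begin{proof}
Apply \eqref{LL1} and assumption \ref{a2} to the pairs $(\pi_{j/k},\pi_{(j-1)/k})$, $1\leq j\leq k$, and add. This gives
\[
\psi\leq\frac1k\sum_{j=1}^k(\pi-\tilde\pi)\cdot\big(\Gg_{\pi_{j/k}}(V)-\Gg_{\pi_{(j-1)/k}}(\tilde V)\big)-\frac\gamma k\|\pi-\tilde\pi\|^2.
\]
By uniform continuity, the right-hand side tends to the integral in \eqref{intH} as $k\to\infty$. Exchanging $\pi$ and $\tilde\pi$, with $V$ and $\tilde V$ fixed, gives the opposite inequality. Formula \eqref{intK} is the gradient of \eqref{intH} with respect to $V$.
\end{proof}

\subsection{One step estimates}\label{onestep}

\begin{pro}\label{step}
Suppose assumptions \ref{a1}--\ref{a4} hold, and let $V,\tilde V\in\Vv$. Then
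\begin{equation}\label{psibound}
|\psi|\leq\|\pi-\tilde\pi\|\min\big\{\sqrt{\Dd/a},\,R\big\}.
\end{equation}
If $m>0$, then also
\begin{equation}\label{Kbound}
\|\Kk_V(\pi)-\Kk_{\tilde V}(\tilde\pi)\|\leq\delta\|\pi-\tilde\pi\|+\sqrt{\Dd/m}.
\end{equation}
\end{pro}

\begin{proof}
The first bound follows from \eqref{intH} and assumption \ref{a3} with $\hat\pi=\pi_t$. For the second, we may assume by symmetry that $D(\pi,V,\tilde V)\leq\Dd/2$. By \eqref{D}, \eqref{mdelta} and convexity,
\[
\frac\Dd2\geq\frac m2\sum_i\pi_i\|P_{i\cdot}(\pi,V)-P_{i\cdot}(\pi,\tilde V)\|^2\geq\frac m2\|\Kk_V(\pi)-\Kk_{\tilde V}(\pi)\|^2.
\]
A vector $u$ with zero sum is $\frac12\|u\|$ times a convex combination of vectors $e_i-e_k$. Hence \eqref{mdelta} gives $\|uP(\pi_t,\tilde V)\|\leq\delta\|u\|$. By \eqref{intK}, $\|\Kk_{\tilde V}(\pi)-\Kk_{\tilde V}(\tilde\pi)\|\leq\delta\|\pi-\tilde\pi\|$, and \eqref{Kbound} follows.
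\end{proof}

\subsection{Costs comparable to the entropy}\label{comparable}

For the following costs the constants $a$, $R$, $m$, $\delta$ depend neither on the coupling nor on the number of states.

\begin{pro}\label{class}
Let $\ell_i(\pi,q)=\sum_j(\varphi(q_j)+c_{ij}q_j)+W_i(\pi)$, where $W$ is continuous, $\varphi\in C[0,1]\cap C^2(0,1)$ and $0<m\leq s\varphi''(s)\leq M$. Put $\Delta=\max(c_{ij}+c_{kl}-c_{il}-c_{kj})$ and $\Lambda=e^{\Delta/m}$. Then assumptions \ref{a1} and \ref{a3} and the inequalities \eqref{mdelta} hold with this $m$ and with
\[
\Vv=\Rr^d/\Rr,\qquad a=\frac1{M\Lambda},\qquad R=\frac\Delta2,\qquad\delta=1-\frac1\Lambda.
\]
\end{pro}

\begin{proof}
We have $\sum_j\varphi''(q_j)u_j^2\geq m\sum_ju_j^2/q_j\geq m\|u\|^2$. This gives assumption \ref{a1} and the first inequality in \eqref{mdelta}.

Since $\varphi'(0+)=-\infty$, the minimizers are positive and solve $\varphi'(P_{ij})=\lambda_i-c_{ij}-V_j$ for some multipliers $\lambda_i$. As a function of $j$, the difference $\varphi'(P_{ij})-\varphi'(P_{kj})$ has oscillation at most $\Delta$. It is neither everywhere positive nor everywhere negative, so its modulus is at most $\Delta$. As $\varphi''(s)\geq m/s$, we get $P_{kj}\leq\Lambda P_{ij}$. This gives the value of $\delta$.

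The number $\Gg_\pi(V)_i-\Gg_\pi(V)_k-W_i(\pi)+W_k(\pi)$ lies between $\min_j(c_{ij}-c_{kj})$ and $\max_j(c_{ij}-c_{kj})$. This gives the value of $R$.

Finally, let $v=V-\tilde V$ and $g(t)=\Gg_\pi(\tilde V+tv)-W(\pi)$, which does not depend on $\pi$. Then $g'=Pv$. By the implicit function theorem we may differentiate the equation for $P$, and we find, for every $i$,
\[
-g_i''=\sum_j\frac{(v_j-\lambda_i')^2}{\varphi''(P_{ij})}\geq\frac1{M\Lambda}\max_k\sum_jP_{kj}(v_j-\lambda_i')^2\geq a\|g'\|_\#^2.
\]
By Taylor's formula,
\[
\Dd=-\int_0^1\pi_t\cdot g''(t)\,dt\geq a\int_0^1\|g'\|_\#^2\,dt\geq a\|g(1)-g(0)\|_\#^2.\qedhere
\]
\end{proof}

\section{The Entropy Penalized Model}\label{entropy}

We first justify the form \eqref{ent} of the cost, in \S\ref{separability}. In \S\ref{scaling} we recall the facts on matrix scaling that we need, and in \S\ref{keysec} we prove the inequality on which the optimal rate rests.

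\subsection{Separability}\label{separability}

\begin{pro}\label{sep}
Let $c_{ij}(\pi,q)=c_{ij}(\pi)+\ep\ln q_j$, where the functions $c_{ij}(\pi)$ are continuous. If assumption \ref{a2} holds for some $\gamma\in\Rr$, then the cost has the form \eqref{ent}.
\end{pro}

\begin{proof}
Assumption \ref{a1} holds, and $\Gg_\pi(V)_i=-\ep\ln\sum_ke^{-(c_{ik}(\pi)+V_k)/\ep}$. Fix $j\neq l$. We must show that the functions $b_i(\pi)=e^{(c_{ij}(\pi)-c_{il}(\pi))/\ep}$ are constant. They take values in a compact interval $I$.

Let $\mathcal F$ be the set of bounded Borel functions $F$ on $I$ such that \eqref{intH} holds for all $\pi,\tilde\pi$ with $H(\pi)_i=F(b_i(\pi))$. It is a vector space, it contains the constants, and it is closed under bounded pointwise limits. Take $V_j=\tilde V_j=0$ and $V_l=-\ep\ln z$, and let all the other entries of $V$ and $\tilde V$ tend to $+\infty$. Proposition \ref{structure} shows that $s\mapsto\ln(1+zs)$ belongs to $\mathcal F$ for every $z>0$. Expanding in powers of $z$, we see that $\mathcal F$ contains the polynomials. Hence it contains the continuous functions, and then the indicator function of each point $s\in I$.

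Consequently the function $\pi\mapsto\sum_{i:\,b_i(\pi)=s}\pi_i$ is Lipschitz. Its value is either $0$ or at least $\min_i\pi_i$, so its zero set is both open and closed in $\Sss^\circ$. It follows that the finite set $\{b_1(\pi),\dots,b_d(\pi)\}$ is the same for all $\pi\in\Sss^\circ$. By continuity, each $b_i$ is constant.
\end{proof}

\subsection{Matrix scaling}\label{scaling}

In the rest of this section assumption \ref{a5} is in force, so that
\begin{equation}\label{cross}
Q_{ij}Q_{kl}\leq e^{2\theta}Q_{il}Q_{kj}\qquad\mbox{for all }i,j,k,l.
\end{equation}
Sinkhorn's theorem \cite{Sin} states that, for a positive matrix $Q$ and $p,q\in\Sss^\circ$, there is exactly one matrix of the form
\begin{equation}\label{mu}
\mu_{ij}=Q_{ij}e^{\alpha_i+\beta_j}
\end{equation}
with row sums $p$ and column sums $q$. We denote it by $\mu(p,q)$. The potentials $\alpha,\beta$ are unique as elements of $\Rr^d/\Rr$.

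The potentials depend smoothly on $(p,q)$. Indeed, consider the map which sends $(\alpha,\beta)\in(\Rr^d/\Rr)^2$ to the marginals of \eqref{mu}, normalized to have mass one. It is a smooth bijection onto $\Sss^\circ\times\Sss^\circ$. Its derivative is the symmetric operator whose quadratic form at $(f,g)$ is the variance of $f_i+g_j$ under $\mu$. This is positive definite on $(\Rr^d/\Rr)^2$, so the inverse function theorem applies.

Let $L^2_0(p)$ be the space of vectors with $p\cdot f=0$, with the inner product $\langle f,f'\rangle_p=\sum_ip_if_if_i'$. For $\mu=\mu(p,q)$ define $T:L^2_0(q)\to L^2_0(p)$ and its adjoint by
\[
(Tg)_i=\frac1{p_i}\sum_j\mu_{ij}g_j,\qquad(T^*f)_j=\frac1{q_j}\sum_i\mu_{ij}f_i.
\]
The norm $\rho(p,q)$ of $T$ is the maximal correlation of $\mu$. It equals the Euclidean operator norm of the matrix $\big((\mu_{ij}-p_iq_j)/\sqrt{p_iq_j}\big)$. Hence it is a locally Lipschitz function of $(p,q)$, and it vanishes only if $Q$ has rank one. The following bound is a form of the Birkhoff--Hopf inequality \cite{Bir,Hop}; we include the short proof.

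\begin{lem}\label{hopf}
Let $\mu=\mu(p,q)$ and $P_{ij}=\mu_{ij}/p_i$. Then $q_j\leq e^{2\theta}P_{kj}$ for all $j,k$, and $\rho(p,q)\leq\tau$.
\end{lem}

\begin{proof}
The matrix $P$ also satisfies \eqref{cross}. Summing over $l$ gives $P_{ij}\leq e^{2\theta}P_{kj}$, and averaging over $i$ with weights $p_i$ gives the first claim.

Let $E$ be a nonempty proper set of states. Write $\sum_{j\in E}P_{ij}=\frac12(1+\tanh x)$ and $\sum_{j\in E}P_{kj}=\frac12(1+\tanh y)$. Summing \eqref{cross} for $P$ over $j\in E$ and $l\notin E$ gives $x-y\leq\theta$, and therefore $\frac12(\tanh x-\tanh y)\leq\tanh(\theta/2)$. Thus $\|P_{i\cdot}-P_{k\cdot}\|\leq2\tau$, and so $\|Tg\|_\#\leq\tau\|g\|_\#$. The same argument applies to $T^*$. Since $\rho(p,q)^2$ is an eigenvalue of $T^*T$ with a nonconstant eigenvector, it is at most $\tau^2$.
\end{proof}

\subsection{The key inequality}\label{keysec}

Fix $\kappa>-e^{-\theta}$, and put
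\[
\nu=e^{-\theta}+\kappa>0,\qquad\chi(s)=1+s^2+\kappa(1-s^2).
\]
For $0\leq s\leq\tau$ we have
\begin{equation}\label{gap}
\frac{\chi(s)-2s}{1-s^2}=\frac{1-s}{1+s}+\kappa\geq\nu.
\end{equation}
So for $0<s\leq\tau$ there is a unique $r=r(s,\kappa)\in(0,1)$ with
\begin{equation}\label{rate}
r+\frac1r=\frac{\chi(s)}s=s+\frac1s+\kappa\Big(\frac1s-s\Big).
\end{equation}
It is a smooth function of $s$, and $r(s,0)=s$. The condition $\nu>0$ can be written as $1+\kappa>(1-\kappa)\tau$. Together with $1+\kappa>0$, it shows that $(\chi(s)/s)'=1-\kappa-(1+\kappa)/s^2$ is negative on $(0,\tau]$. Hence $\chi(s)/s$ decreases and $r(s,\kappa)$ increases with $s$.

\begin{pro}\label{key}
Let $\mu=\mu(p,q)$ and $\tilde\mu=\mu(\tilde p,\tilde q)$ have potentials $(\alpha,\beta)$ and $(\tilde\alpha,\tilde\beta)$. Define
\[
A=(p-\tilde p)\cdot(\alpha-\tilde\alpha)-\frac{1-\kappa}2J(p,\tilde p),\qquad
B=(q-\tilde q)\cdot(\beta-\tilde\beta)-\frac{1-\kappa}2J(q,\tilde q).
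\]
Let $\rho_*\in(0,\tau]$ be an upper bound for $\rho$ on the segment from $(\tilde p,\tilde q)$ to $(p,q)$, and let $r=r(\rho_*,\kappa)$. Then
\begin{equation}\label{cone}
r^2A+B\geq0,\qquad A+r^2B\geq0,
\end{equation}
and
\begin{equation}\label{coercive}
J(\mu,\tilde\mu)\leq\Big(1+\frac2\nu\Big)(A+B).
\end{equation}
\end{pro}

By lemma \ref{hopf}, the choice $\rho_*=\tau$ is always allowed.

\begin{proof}
Let $p_t=\tilde p+t(p-\tilde p)$ and $q_t=\tilde q+t(q-\tilde q)$. Let $\alpha_t,\beta_t$ be smooth potentials for $\mu_t=\mu(p_t,q_t)$. Define
\[
x=\frac{p-\tilde p}{p_t},\qquad f=\dot\alpha_t-p_t\cdot\dot\alpha_t,\qquad y=\frac{q-\tilde q}{q_t},\qquad g=\dot\beta_t-q_t\cdot\dot\beta_t.
\]
Then $x,f\in L^2_0(p_t)$ and $y,g\in L^2_0(q_t)$. By the fundamental theorem of calculus,
\begin{equation}\label{ftc}
(p-\tilde p)\cdot(\alpha-\tilde\alpha)=\int_0^1\langle x,f\rangle_{p_t}\,dt,\qquad J(p,\tilde p)=\int_0^1\langle x,x\rangle_{p_t}\,dt,
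\end{equation}
and similarly for $q$.

Since $\mu_t$ has mass one, $(\dot\mu_t)_{ij}=(\mu_t)_{ij}(f_i+g_j)$. Summing over rows and over columns, we get
\[
x=f+Tg,\qquad y=g+T^*f,
\]
where $T$ is the operator associated with $\mu_t$. For fixed $t$, choose orthonormal bases of $L^2_0(p_t)$ and $L^2_0(q_t)$ in which $T$ is diagonal, with singular values $s_1,\dots,s_{d-1}\in[0,\rho_*]$. In these coordinates
\[
f_k=\frac{x_k-s_ky_k}{1-s_k^2},\qquad g_k=\frac{y_k-s_kx_k}{1-s_k^2}.
\]
By \eqref{ftc}, $A=\int_0^1\sum_ka_k\,dt$ and $B=\int_0^1\sum_kb_k\,dt$, where
\[
a_k=\frac{\chi(s_k)x_k^2-2s_kx_ky_k}{2(1-s_k^2)},\qquad b_k=\frac{\chi(s_k)y_k^2-2s_kx_ky_k}{2(1-s_k^2)}.
\]
The sums over $k$ do not depend on the choice of the bases.

Because $\chi(s)/s$ decreases and $\chi(0)>0$, we have $\chi(s_k)\geq s_k(r+1/r)$. Therefore
\begin{align*}
2(1-s_k^2)(r^2a_k+b_k)&=\chi(s_k)(r^2x_k^2+y_k^2)-2s_k(1+r^2)x_ky_k\\
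&\geq s_k\Big(r+\frac1r\Big)(rx_k-y_k)^2\geq0.
\end{align*}
This proves the first inequality in \eqref{cone}. The second follows by exchanging $x$ and $y$.

Next, \eqref{gap} gives
\[
a_k+b_k\geq\frac{\chi(s_k)-2s_k}{2(1-s_k^2)}(x_k^2+y_k^2)\geq\frac\nu2(x_k^2+y_k^2),
\]
so that $J(p,\tilde p)+J(q,\tilde q)\leq\frac2\nu(A+B)$. On the other hand, by \eqref{mu},
\begin{align*}
J(\mu,\tilde\mu)&=(p-\tilde p)\cdot(\alpha-\tilde\alpha)+(q-\tilde q)\cdot(\beta-\tilde\beta)\\
&=A+B+\frac{1-\kappa}2\big(J(p,\tilde p)+J(q,\tilde q)\big).
\end{align*}
Since $\frac{1-\kappa}2<1$, this gives \eqref{coercive}.
\end{proof}

\section{Obstructions to Convergence}\label{examples}

Before proving the convergence theorems we show what cannot be improved in them. The threshold \eqref{threshold} is treated in \S\ref{ex1}, the threshold $\kappa>-e^{-\theta}$ and the rate \eqref{rate} in \S\ref{ex2}, and the rate for a prescribed cost matrix in \S\ref{ex3}.

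When $d=2$ we put $\sigma=(1,-1)$ and $x(\pi)=\pi_1-\pi_2$. Note that $\|\pi-\tilde\pi\|=|x(\pi)-x(\tilde\pi)|$.

\subsection{Non-uniqueness at the threshold}\label{ex1}

\begin{pro}\label{sharpgeneral}
Let $m>0$, $0\leq\delta<1$ and $\gamma=-m(1-\delta)^2$. There are a two-state game and a set $\Vv$ for which assumptions \ref{a1}--\ref{a3} and the inequalities \eqref{mdelta} hold, and such that every $\pi\in\Sss$ is the distribution of a stationary solution with value function in $\Vv$.
\end{pro}

\begin{proof}
Take
\[
\ell_i(\pi,q)=\frac m2(x(q)-\delta\sigma_i)^2+\gamma\sigma_ix(\pi),\qquad\Vv=\{-h\sigma:\ |h|\leq m(1-\delta)\}.
\]
Assumptions \ref{a1} and \ref{a2} are clear. For $V=-h\sigma\in\Vv$, the minimizer has $x(P_{i\cdot})=\delta\sigma_i+h/m$, which gives \eqref{mdelta}. Moreover
\[
\Gg_\pi(V)=-(\delta h-\gamma x(\pi))\sigma-\frac{h^2}{2m},\qquad x(\Kk_V(\pi))=\delta x(\pi)+\frac hm,\qquad\Dd=\frac{(h-\tilde h)^2}m.
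\]
So assumption \ref{a3} holds with $a=1/m$ and $R=2m$. For any $\pi$, the choice $h=m(1-\delta)x(\pi)$ gives a stationary solution.
\end{proof}

\subsection{A two-state entropy penalized model}\label{ex2}

Let $\theta,\ep>0$ and $\kappa\in\Rr$. Consider \eqref{ent} with
\begin{equation}\label{ising}
d=2,\qquad c_{11}=c_{22}=0,\qquad c_{12}=c_{21}=\ep\theta,\qquad W(\pi)=\ep\,w(x(\pi))\,\sigma.
\end{equation}
This is an Ising chain with a mean field interaction. If $\kappa\leq0$ we take $w(x)=\kappa x$, so that assumption \ref{a2} holds with $\gamma=\kappa\ep$. If $\kappa>0$ we take $w(x)=\kappa\artanh x$ for $|x|<1$, and $w(\pm1)=0$. In both cases assumption \ref{a5} and the inequality in assumption \ref{a6} hold. The pair $\bar\pi=(\frac12,\frac12)$, $\bar V=0$ is a stationary solution.

\begin{pro}\label{sharpentropy}
In the game \eqref{ising}, let $S_N$ be the supremum of $\|\pi^0-\bar\pi\|$ over all solutions on $[-N,N]$.
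\begin{itemize}
\item[(a)] If $\kappa>-e^{-\theta}$, then $\liminf_NS_N^{1/N}\geq r(\tau,\kappa)$.
\item[(b)] If $\kappa=-e^{-\theta}$, then $\lim_NS_N^{1/N}=1$.
\item[(c)] If $\kappa<-e^{-\theta}$, there are at least three stationary solutions.
\end{itemize}
\end{pro}

\begin{proof}
Write $x_n=x(\pi^n)$ and $V^n=-\ep h_n\sigma$ modulo constants, and let $t_\pm(h)=\tanh(h\pm\theta/2)$. By \eqref{gibbs}, the system \eqref{mfg} becomes
\begin{align*}
x_{n+1}&=\frac{1+x_n}2\,t_+(h_{n+1})+\frac{1-x_n}2\,t_-(h_{n+1}),\\
h_n&=\artanh(\tau\tanh h_{n+1})-w(x_n).
\end{align*}
Near the origin this defines a smooth map $\Phi:(x_n,h_n)\mapsto(x_{n+1},h_{n+1})$, with $\Phi(0)=0$ and
\[
D\Phi(0)=\frac1\tau\begin{bmatrix}\tau^2+\kappa(1-\tau^2)&1-\tau^2\\ \kappa&1\end{bmatrix}.
\]
This matrix has determinant $1$ and trace $\tau+1/\tau+\kappa(1/\tau-\tau)$. Its eigenvalues are therefore $r$ and $1/r$, where $r=r(\tau,\kappa)$ in case (a) and $r=1$ in case (b).

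Let $L>1/r$. Each of $\Phi$ and $\Phi^{-1}$ is $L$-Lipschitz near the origin for a suitable norm. So there is $b>0$ such that, for every $N$, the orbit of $(x_0,h_0)=(bL^{-N},0)$ stays near the origin for $|n|\leq N$. This orbit is a solution on $[-N,N]$, and hence $S_N\geq bL^{-N}$. Since also $S_N\leq2$, this proves (a) and (b).

For (c), the stationary form of the first equation is $x=X(h):=\frac{t_++t_-}{2-t_++t_-}$. The function $X$ is odd, $|X|<1$ and $X'(0)=1+\tau$. Stationary solutions thus correspond to the zeros of the odd function
\[
h\mapsto h-\artanh(\tau\tanh h)+\kappa X(h).
\]
Its derivative at $0$ is $1-\tau+\kappa(1+\tau)<0$, and it tends to $+\infty$ as $h\to+\infty$. So it has at least three zeros.
\end{proof}

\subsection{Constant couplings}\label{ex3}

\begin{pro}\label{constant}
Suppose assumption \ref{a5} holds and $W$ is constant. Let $(\bar\pi,\bar V)$ be a stationary solution, $\bar P$ its transition matrix, and $\lambda_*$ the second largest modulus of an eigenvalue of $\bar P$. Then the solutions with $V^N=\bar V$ satisfy
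\[
\lim_{N\to\infty}\Big(\max_{\pi^{-N}}\|\pi^0-\bar\pi\|\Big)^{1/N}=\lambda_*.
\]
Furthermore:
\begin{itemize}
\item[(a)] If $(c_{ij})$ is symmetric, then $\lambda_*=\rho(\bar\pi,\bar\pi)$.
\item[(b)] If $|c_{ii}+c_{kk}-c_{ik}-c_{ki}|=2\ep\theta$ for some $i,k$, then the supremum of $\lambda_*$ over all constant $W$ is $\tau$.
\end{itemize}
\end{pro}

\begin{proof}
For these solutions $\pi^0=\pi^{-N}\bar P^N$, so the limit follows from the spectral radius formula. By \eqref{gibbs}, $\mu(\bar\pi,\bar\pi)_{ij}=\bar\pi_i\bar P_{ij}$. Hence $T$ is the restriction of $\bar P$ to $L^2_0(\bar\pi)$, and $\lambda_*\leq\rho(\bar\pi,\bar\pi)\leq\tau$.

If $Q$ is symmetric, $\bar P$ is reversible with respect to the weights $e^{-\bar V_i/\ep}(Qe^{-\bar V/\ep})_i$. Then $T$ is self-adjoint, which gives (a).

For (b), note that $e^{-\bar V/\ep}$ is a positive eigenvector of the matrix $(e^{-W_j/\ep}Q_{jl})$, and that $\bar P$ is similar to a multiple of this matrix. Take $W_i=-c_{ii}$ and $W_k=-c_{kk}$, and let the other entries of $W$ tend to $+\infty$. The nonzero eigenvalues of the limit matrix are $1\pm z$, where $z=e^{\theta}$ or $z=e^{-\theta}$. Hence $\lambda_*\to|1-z|/(1+z)=\tau$.
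\end{proof}

With the smallest admissible $\theta$, the condition in (b) holds whenever $c_{ij}$ is a distance on the set of states, by the triangle inequality. It also holds when $c_{ij}=|\xi_i-\xi_j|^2$ for distinct points $\xi_i$ of a Euclidean space, by the Cauchy--Schwarz inequality.

\section{Convergence to equilibrium}\label{conv}

We now prove the main results. General costs are treated in \S\ref{gen}. After an a-priori bound in \S\ref{apb}, we obtain the optimal rate for the entropy penalized model in \S\ref{opt}, and its refinement for a fixed game in \S\ref{asym}. Throughout, $(\pi^n,V^n)$ and $(\tilde\pi^n,\tilde V^n)$ are two solutions on $[-N,N]$, and $u_n=\pi^n-\tilde\pi^n$.

\subsection{General costs}\label{gen}

We write $\psi_n$, $\Dd_n$ and $\Mm_n$ for the values of $\psi$, $\Dd$ and $\Mm$ at $(\pi^n,\tilde\pi^n,V^{n+1},\tilde V^{n+1})$.

\begin{teo}\label{general}
Suppose assumptions \ref{a1}--\ref{a4} hold. There are $C>0$ and $\varrho\in(0,1)$, depending only on $\gamma,a,R,m,\delta$, with the following properties for all $N\geq3$.
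\begin{itemize}
\item[(a)] If $V^n,\tilde V^n\in\Vv$ for $|n|<N$, then
\[
\|\pi^n-\tilde\pi^n\|+\sqrt{\Dd_n}\leq C\varrho^{N-|n|},\qquad-N\leq n\leq N-3.
\]
\item[(b)] If $\Vv$ contains the range of every $\Gg_\pi$, the stationary solution $(\bar\pi,\bar V)$ is unique, and every solution on $[-N,N]$ satisfies
\[
\|\pi^0-\bar\pi\|\leq C\varrho^N,\qquad\|V^0-\bar V\|_\#\leq C\varrho^N+\|\Gg_{\pi^0}(\bar V)-\Gg_{\bar\pi}(\bar V)\|_\#.
\]
In particular $V^0\to\bar V$ in $\Rr^d/\Rr$, uniformly in the data. This convergence is exponential too if \eqref{SC} holds on $\Vv$, or if $\pi\mapsto\Gg_\pi(\bar V)$ is H\"older continuous.
\end{itemize}
\end{teo}

\begin{proof}
By \eqref{LL1} and \eqref{LL2}, both $\psi_n-\Dd_n$ and $\psi_{n+1}+\Mm_{n+1}$ are equal to $u_{n+1}\cdot(V^{n+1}-\tilde V^{n+1})$. For $t\geq0$ let $E_n=\psi_n+(\gamma+t)\|u_n\|^2$. Assumption \ref{a2} gives, for $-N\leq n\leq N-3$,
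\[
E_n-E_{n+1}\geq\Dd_n+(\gamma+t)\|u_n\|^2-t\|u_{n+1}\|^2.
\]
If $\gamma>0$ we take $t=0$. If $\gamma\leq0$, then $m>0$ and $\delta<1$ by \eqref{threshold}, and we can choose $t$ with $-\gamma/(1-\delta)<t<m(1-\delta)$. By \eqref{Kbound} and the convexity of the square,
\[
\|u_{n+1}\|^2\leq\delta\|u_n\|^2+\frac{\Dd_n}{m(1-\delta)},
\]
and so
\[
E_n-E_{n+1}\geq\Big(1-\frac t{m(1-\delta)}\Big)\Dd_n+\big(\gamma+t(1-\delta)\big)\|u_n\|^2.
\]
In both cases $\gamma+t>0$, and there is $b>0$ such that
\begin{equation}\label{dissipation}
E_n-E_{n+1}\geq b\,(\Dd_n+\|u_n\|^2).
\end{equation}

For $-N\leq n\leq N-2$, the bound \eqref{psibound} gives
\[
|E_n|\leq\Big(\frac1{2\sqrt a}+\gamma+t\Big)(\Dd_n+\|u_n\|^2),\qquad|E_n|\leq E_*:=2R+4(\gamma+t).
\]
Hence $E_n-E_{n+1}\geq\omega|E_n|$ for some $\omega\in(0,1)$. This means that both $E_{n+1}\leq(1-\omega)E_n$ and $E_{n+1}\leq(1+\omega)E_n$. We iterate the first inequality forward from $-N$, and the second backward from $N-2$:
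\[
E_n\leq(1-\omega)^{N+n}E_*,\qquad-E_{n+1}\leq(1+\omega)^{-(N-3-n)}E_*.
\]
Inserting these bounds in \eqref{dissipation} proves (a), with $\varrho=(1+\omega)^{-1/2}$.

For (b), let the second solution be stationary. The bound on $\pi^0$ is (a). By assumption \ref{a3},
\[
\|V^0-\Gg_{\pi^0}(\bar V)\|_\#=\|\Gg_{\pi^0}(V^1)-\Gg_{\pi^0}(\bar V)\|_\#\leq\sqrt{\Dd_0/a},
\]
which gives the bound on $V^0$, and the claim in the H\"older case. If both solutions are stationary, letting $N\to\infty$ shows that they coincide. Finally, \eqref{SC} gives $2\gamma'\|V^0-\bar V\|_\#^2\leq\Dd_{-1}$.
\end{proof}

By proposition \ref{sharpgeneral}, part (a) becomes false if equality is allowed in \eqref{threshold}. For the costs of proposition \ref{class} the theorem applies whenever $\gamma>-me^{-2\Delta/m}$, and then $C$ and $\varrho$ depend only on $\gamma,m,M,\Delta$.

\subsection{A-priori bounds for the entropy penalized model}\label{apb}

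From now on we suppose only assumptions \ref{a5} and \ref{a6}. Dividing $c_{ij}$, $W$ and $V$ by $\ep$, we take $\ep=1$ in this subsection and in the remaining proofs.

By \eqref{gibbs}, $\pi^n\in\Sss^\circ$ for $n>-N$, so $J_n=J(\pi^n,\tilde\pi^n)$ is defined for these $n$. Put
\begin{align*}
\alpha^n&=\ln\pi^n+V^n-W(\pi^n),&A_n&=u_n\cdot(\alpha^n-\tilde\alpha^n)-\frac{1-\kappa}2J_n,&&-N<n<N,\\
\beta^n&=-V^{n+1},&B_n&=u_{n+1}\cdot(\beta^n-\tilde\beta^n)-\frac{1-\kappa}2J_{n+1},&&-N\leq n<N,
\end{align*}
where $\tilde\alpha^n,\tilde\beta^n$ are built in the same way from the second solution. For $|n|<N$, formula \eqref{gibbs} shows that
\[
\mu^n_{ij}:=\pi^n_iP_{ij}(\pi^n,V^{n+1})=Q_{ij}e^{\alpha^n_i+\beta^n_j}.
\]
Thus $\mu^n=\mu(\pi^n,\pi^{n+1})$, and $A_n,B_n$ are the quantities of proposition \ref{key} for the pair $\mu^n,\tilde\mu^n$.

\begin{lem}\label{bound}
Let $\Gamma=\frac{\theta^2}{2(1+\kappa)}$. Then
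\begin{equation}\label{site}
A_n+B_{n-1}\leq0\qquad\mbox{for }|n|<N,
\end{equation}
and
\begin{equation}\label{ends}
A_{-N+1}\leq\Gamma,\qquad B_{N-2}\leq\Gamma.
\end{equation}
\end{lem}

\begin{proof}
Since $\alpha^n+\beta^{n-1}=\ln\pi^n-W(\pi^n)$, we have
\[
A_n+B_{n-1}=\kappa J_n-u_n\cdot(W(\pi^n)-W(\tilde\pi^n)).
\]
So \eqref{site} is assumption \ref{a6}. This is the only place where $W$ enters.

By \eqref{gibbs}, $\beta^n=\ln\pi^{n+1}-\xi$, where $\xi_j=\ln\sum_iz_iQ_{ij}$ and $z_i=\pi^n_i/(Qe^{\beta^n})_i\geq0$. Define $\tilde\xi$ and $\tilde z$ in the same way. By \eqref{cross},
\[
(\xi_j-\tilde\xi_j)-(\xi_l-\tilde\xi_l)=\ln\frac{\sum_{i,k}z_i\tilde z_kQ_{ij}Q_{kl}}{\sum_{i,k}z_i\tilde z_kQ_{il}Q_{kj}}\leq2\theta.
\]
Thus $\|\xi-\tilde\xi\|_\#\leq\theta$. Pinsker's inequality now gives, for $-N\leq n<N$,
\[
B_n=\frac{1+\kappa}2J_{n+1}-u_{n+1}\cdot(\xi-\tilde\xi)\geq\frac{1+\kappa}2\|u_{n+1}\|^2-\theta\|u_{n+1}\|\geq-\Gamma.
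\]
The same argument, applied to $\alpha^n=\ln\pi^n-\ln(Qe^{\beta^n})$, gives $A_n\geq-\Gamma$. By \eqref{site}, $A_{-N+1}\leq-B_{-N}\leq\Gamma$ and $B_{N-2}\leq-A_{N-1}\leq\Gamma$.
\end{proof}

\subsection{The optimal rate}\label{opt}

\begin{teo}\label{main}
Suppose assumptions \ref{a5} and \ref{a6} hold. Let $r=r(\tau,\kappa)$ be given by \eqref{rate}, so that $r=\tau$ when $\kappa=0$, and let
\[
C_0=\frac\theta{\sqrt{1+\kappa}}\Big(1+\frac2{e^{-\theta}+\kappa}\Big)^{1/2}.
\]
Then any two solutions on $[-N,N]$ satisfy, for $|n|\leq N-2$,
\begin{align}
\|\pi^n-\tilde\pi^n\|&\leq C_0\,r^{N-|n|-2},\label{mainpi}\\
\inf_{\lambda\in\Rr}\sum_j\tilde\pi^n_j\,|V^n_j-\tilde V^n_j+\lambda|&\leq\ep\,e^{2\theta}C_0(1+C_0)\,r^{N-|n|-2}.\label{mainV}
\end{align}
There is at most one stationary solution, and there is one if $W$ is continuous on $\Sss$. When it exists, $\|\pi^0-\bar\pi\|+\|V^0-\bar V\|_\#=O(r^N)$, uniformly in the data.
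\end{teo}

\begin{proof}
We combine \eqref{site} with \eqref{cone}, taking $\rho_*=\tau$. For $-N+1\leq n\leq N-2$ we obtain
\begin{equation}\label{recursion}
A_{n+1}\leq-B_n\leq r^2A_n,\qquad B_{n-1}\leq-A_n\leq r^2B_n.
\end{equation}
Starting from \eqref{ends}, these give $A_n\leq\Gamma r^{2(N+n-1)}$ and $B_n\leq\Gamma r^{2(N-n-2)}$ in the same range. Now let $|n|\leq N-2$, and write $\mu=\mu^{n-1}$ and $\tilde\mu=\tilde\mu^{n-1}$. By \eqref{coercive},
\begin{equation}\label{Jbound}
J:=J(\mu,\tilde\mu)\leq\Big(1+\frac2\nu\Big)(A_{n-1}+B_{n-1})\leq C_0^2\,r^{2(N-|n|-2)}.
\end{equation}
The column sums of $\mu$ and $\tilde\mu$ are $\pi^n$ and $\tilde\pi^n$. So \eqref{mainpi} follows from Pinsker's inequality.

For the value functions, let
\[
z_{ij}=\ln\frac{\mu_{ij}}{\tilde\mu_{ij}}=\alpha^{n-1}_i-\tilde\alpha^{n-1}_i-(V^n_j-\tilde V^n_j),\qquad Z=\sum_{i,j}\tilde\mu_{ij}|z_{ij}|.
\]
We have $z(e^z-1)\geq|z|(1-e^{-|z|})\geq z^2/(1+|z|)$, and the function $t^2/(1+t)$ is convex for $t\geq0$. Jensen's inequality gives
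\[
J=\sum_{i,j}\tilde\mu_{ij}z_{ij}(e^{z_{ij}}-1)\geq\frac{Z^2}{1+Z},
\]
and hence $Z\leq\sqrt J+J$. Let $\tilde P_{ij}=\tilde\mu_{ij}/\tilde\pi^{n-1}_i$. There is a row $i$ with $\sum_j\tilde P_{ij}|z_{ij}|\leq Z$, and $\tilde\pi^n_j\leq e^{2\theta}\tilde P_{ij}$ by lemma \ref{hopf}. With $\lambda=\tilde\alpha^{n-1}_i-\alpha^{n-1}_i$ we conclude that
\begin{equation}\label{VJ}
\sum_j\tilde\pi^n_j\,|V^n_j-\tilde V^n_j+\lambda|\leq e^{2\theta}\big(\sqrt J+J\big).
\end{equation}
Together with \eqref{Jbound}, this gives \eqref{mainV}.

A stationary distribution has positive entries. So if the second solution is stationary, the left-hand side of \eqref{mainV} is at least $\min_j\bar\pi_j\,\|V^n-\bar V\|_\#$. This gives the convergence to $(\bar\pi,\bar V)$, and also its uniqueness. If $W$ is continuous, assumption \ref{a1} holds, and existence was recalled in \S\ref{hyp}.
\end{proof}

By proposition \ref{sharpentropy}, there are no values of $\theta$, $\ep$ and $\kappa$ for which \eqref{mainpi} holds with a smaller $r$, whatever the constant. The same proposition shows that the condition $\kappa>-e^{-\theta}$ cannot be relaxed. By proposition \ref{constant}(b), $\tau$ is also the best rate valid for all monotone couplings when the cost matrix is any fixed distance or squared Euclidean distance and $\theta$ is minimal.

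\subsection{The rate for a fixed game}\label{asym}

The number $\tau$ accounts for every distribution which the population might visit. Once theorem \ref{main} is known, only the stationary one matters for the rate.

\begin{teo}\label{local}
Suppose assumptions \ref{a5} and \ref{a6} hold, and $Q$ does not have rank one. Let $(\bar\pi,\bar V)$ be a stationary solution, and let $\bar\rho=\rho(\bar\pi,\bar\pi)\in(0,\tau]$ be the norm of its transition matrix on $L^2_0(\bar\pi)$. Then every solution on $[-N,N]$ satisfies
\[
\|\pi^n-\bar\pi\|+\|V^n-\bar V\|_\#\leq C\,r(\bar\rho,\kappa)^{N-|n|},\qquad|n|\leq N-2,
\]
where $C$ depends only on $(c_{ij})$, $\ep$, $\theta$, $\kappa$ and $\bar\pi$. In particular, if $W$ is monotone, the right-hand side can be taken to be $C\bar\rho^{\,N-|n|}$.
\end{teo}

\begin{proof}
Let the second solution be the stationary one, and write $\bar r=r(\bar\rho,\kappa)$. The constants $C_1,\dots,C_4$ below depend only on the quantities listed in the statement.

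For $|n|<N$, let $\rho_n\in[\bar\rho,\tau]$ be the maximum of $\rho$ on the segment from $(\bar\pi,\bar\pi)$ to $(\pi^n,\pi^{n+1})$. The function $\rho$ is bounded, and it is Lipschitz near $(\bar\pi,\bar\pi)$. Hence $\rho_n\leq\bar\rho+C_1(\|u_n\|+\|u_{n+1}\|)$. Since $\ln r(\cdot,\kappa)$ is increasing and Lipschitz on $[\bar\rho,\tau]$, the numbers $r_n=r(\rho_n,\kappa)$ satisfy
\[
0\leq\ln\frac{r_n}{\bar r}\leq C_2(\|u_n\|+\|u_{n+1}\|).
\]
By \eqref{mainpi} and the trivial bound $\|u_n\|\leq2$, the sum $\sum_n\|u_n\|$ is bounded independently of $N$ and of the solution. Therefore $\prod_n(r_n/\bar r)\leq C_3$.

Proposition \ref{key} with $\rho_*=\rho_n$ shows that \eqref{recursion} holds with $r_n$ in place of $r$. As in \eqref{Jbound}, we get
\[
J(\mu^{n-1},\tilde\mu^{n-1})\leq C_4\,\bar r^{\,2(N-|n|)}.
\]
Pinsker's inequality, \eqref{VJ} and $\min_j\bar\pi_j>0$ finish the proof.
\end{proof}

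Suppose that $(c_{ij})$ is symmetric. The game in which the coupling is frozen at its equilibrium value $W(\bar\pi)$ has the same stationary solution, and by proposition \ref{constant}(a) its exact rate is $\bar\rho$. For symmetric costs, then, a monotone interaction never makes the exponential rate worse than that of the frozen game.

\begin{thebibliography}{99}

\bibitem{ABS} U. Ayd{\i}n, T. Ba\c{s}ar and N. Saldi, Approximation of discrete-time infinite-horizon mean-field equilibria via finite-horizon mean-field equilibria, arXiv:2509.01039.

\bibitem{Bir} G. Birkhoff, Extensions of Jentzsch's theorem, Trans. Amer. Math. Soc. 85 (1957), 219--227.

\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions and A. Porretta, Long time average of mean field games, Netw. Heterog. Media 7 (2012), 279--301.

\bibitem{CP} P. Cardaliaguet and A. Porretta, Long time behavior of the master equation in mean field game theory, Anal. PDE 12 (2019), 1397--1453.

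\bibitem{CL} G. Carlier and M. Laborde, A differential approach to the multi-marginal Schr\"odinger system, SIAM J. Math. Anal. 52 (2020), 709--717.

\bibitem{CCDE} A. Cecchin, G. Conforti, A. Durmus and K. Eichinger, The exponential turnpike phenomenon for mean field game systems: weakly monotone drifts and small interactions, arXiv:2409.09193.

\bibitem{CDB} M. Cirant and N. De Bernardi, The local turnpike property in mean field control and games with quadratic Hamiltonian, ESAIM Control Optim. Calc. Var. 32 (2026), article 54.

\bibitem{CiP} M. Cirant and A. Porretta, Long time behavior and turnpike solutions in mildly non-monotone mean field games, ESAIM Control Optim. Calc. Var. 27 (2021), article 86.

\bibitem{CZ} A. Cohen and E. Zell, Analysis of the finite-state ergodic master equation, arXiv:2204.05373.

\bibitem{GMS} D. A. Gomes, J. Mohr and R. R. Souza, Discrete mean field games, arXiv:0903.1620. Published as: Discrete time, finite state space mean field games, J. Math. Pures Appl. 93 (2010), 308--328. Numbers refer to the arXiv version.

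\bibitem{GMS2} D. A. Gomes, J. Mohr and R. R. Souza, Continuous time finite state mean field games, Appl. Math. Optim. 68 (2013), 99--143.

\bibitem{Hop} E. Hopf, An inequality for positive linear integral operators, J. Math. Mech. 12 (1963), 683--692.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, Commun. Inf. Syst. 6 (2006), 221--251.

\bibitem{Kar} S. Karuturi, Phase transitions in turnpike theory for mean-field games, arXiv:2605.20213.

\bibitem{Kni} P. A. Knight, The Sinkhorn--Knopp algorithm: convergence and applications, SIAM J. Matrix Anal. Appl. 30 (2008), 261--275.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, Jpn. J. Math. 2 (2007), 229--260.

\bibitem{LW} C. Liverani and M. P. Wojtkowski, Ergodicity in Hamiltonian systems, Dynamics Reported 4 (1995), 130--202.

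\bibitem{Por} A. Porretta, On the turnpike property for mean field games, Minimax Theory Appl. 3 (2018), 285--312.

\bibitem{Sin} R. Sinkhorn, Diagonal equivalence to matrices with prescribed row and column sums, Amer. Math. Monthly 74 (1967), 402--405.

\end{thebibliography}

\end{document}
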